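# MIN–MAX ROBUST ESTIMATES OF A CENTERED NORMAL COVARIANCE MATRIX: THE FINITE-SAMPLE COST OF DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $p\times p$ covariance matrix is estimated from $n$ observations of an $\varepsilon$-contaminated normal distribution whose center is known. The fraction $\varepsilon$ is known and bounded away from $1/2$, and error is measured in the logarithmic operator norm. When $p$ is at most a small multiple of $n\varepsilon^2$, the min-max error over all estimates, at a fixed confidence level of at least $7/8$, is

$$B(\varepsilon)+\Theta\left(\frac{p}{n\varepsilon}+\frac1{\sqrt n}\right).$$

Here $B(\varepsilon)$ is the explicit min-max bias for a single variance, and it enters with constant one. The customary term $\sqrt{p/n}$ is absent. Consequently the min-max error is asymptotic to $B(\varepsilon)$ if and only if $p=o(n\varepsilon^2)$. For fixed $\varepsilon$ and $p=o(\sqrt n)$ the exact coefficient of $n^{-1/2}$ is also found. It is that of a scaled order statistic in one dimension.

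## 1. INTRODUCTION

Huber (1964) proved that the median has min-max bias for location. Martin and Zamar (1986, 1989) took up the asymmetric problem of scale and found that the best M-estimates are scaled order statistics; see also Martin and Zamar (1993). They then asked at what sample sizes such an asymptotic theory becomes relevant. A rough comparison of variance with squared bias suggested that small samples suffice, and they called for a more precise finite-sample treatment.

For a single scale, the finite-sample theory of Huber (1968) applies. For a covariance matrix the question is much harder, because sampling error grows with dimension. Chen, Gao and Ren (2018) showed that for $\varepsilon<1/5$ the min-max operator norm error has order $\varepsilon+\sqrt{p/n}$. Later work treats stronger adversaries and other norms, again up to unspecified factors (Minasyan and Zhivotovskiy, 2023; Ozminkowski, Jiang and Neykov, 2026).

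Exact bias calculations exist for M-estimates of scatter (Adrover, 1998) and for the deepest matrix, which breaks down at $\varepsilon=1/3$ (Adrover and Ruiz, 2025). For unrestricted estimates there is the two-point lower bound of He and Simpson (1993), which minimum distance methods attain within a factor of two (Donoho and Liu, 1988). None of these results shows how far a finite sample falls short of the best possible bias. That is the subject of this paper.

Let $X_1,\dots,X_n\in\mathbf R^p$ be independent with common distribution in

$$\mathbf F_\varepsilon(\Sigma)=\{(1-\varepsilon)N(0,\Sigma)+\varepsilon H:\ H\text{ any distribution}\},$$

where $\Sigma$ is positive definite. Inequalities between symmetric matrices refer to the positive semidefinite order. The loss is

$$d(\hat\Sigma,\Sigma)=\min\{r:\ e^{-r}\Sigma\le\hat\Sigma\le e^{r}\Sigma\}.$$

This is the largest logarithmic explosion or implosion of a variance, over all directions. The *min-max radius* $r_{n,p}(\alpha)$ is the infimum of those $r$ for which some estimate, possibly randomized, satisfies

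$$P_F\{d(\hat\Sigma,\Sigma)>r\}\le\alpha\qquad\text{for all }\Sigma\text{ and all }F\in\mathbf F_\varepsilon(\Sigma).$$

Write $\phi_s$ for the $N(0,s)$ density and $\phi=\phi_1$. Define $\kappa=\kappa(\varepsilon)>1$ and $B=B(\varepsilon)$ by

$$\int\max(\phi,\phi_\kappa)=\frac1{1-\varepsilon},\qquad B=\tfrac12\log\kappa. \tag{1.1}$$

As $\varepsilon\to0$ we have $B\sim\sqrt{\pi e/2}\;\varepsilon$.

Fix $\varepsilon_0<1/2$. Throughout, $0<\varepsilon\le\varepsilon_0$, and $c,C$ denote positive constants which depend only on $\varepsilon_0$ and may change between occurrences. The main result, Theorem 3.3, states that

$$r_{n,p}(\alpha)-B(\varepsilon)\ \asymp\ \frac{p}{n\varepsilon}+\sqrt{\frac{\log(1/\alpha)}n} \tag{1.2}$$

whenever $\alpha\le1/8$ and $p+\log(1/\alpha)\le cn\varepsilon^2$.

The reason for the small remainder is geometric. Contamination can force a bias near $B$ only by confusing two matrices which differ in essentially one direction. That direction can be learned with error $\sqrt{p/n}$, and this error enters the loss through its square.

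Section 2 establishes the geometry, with constants free of the dimension. Section 3 constructs the estimate and proves (1.2). Section 4 draws conclusions about sample size and states what is left open. The proof of a univariate lemma is deferred to Section 5.

## 2. FAMILIES OF COMPATIBLE COVARIANCES

### 2.1 Diameter, Width and Envelope

For $\lambda>1$ let $g_\lambda=\max(\phi,\phi_\lambda)$. It equals $\phi$ exactly on $|t|\le a(\lambda)$, where

$$a(\lambda)^2=\frac{\lambda\log\lambda}{\lambda-1}\ge1.$$

Put $w(\lambda)=\int g_\lambda$ and $m(\lambda)=\int t^2g_\lambda$, with $w(1)=m(1)=1$. Then $\lambda\le m(\lambda)\le1+\lambda$. The function $w$ increases from 1 to 2, and $w'(\lambda)=a\phi(a)/\lambda<1$ with $a=a(\lambda)$. Since $s\mapsto\phi_s(a)$ is unimodal,

$$\phi_s(a(\lambda))\ge\phi(a(\lambda))=\phi_\lambda(a(\lambda)),\qquad1\le s\le\lambda. \tag{2.1}$$

Set $\mu_0=2\kappa(\varepsilon_0)$ and $h=\kappa-1$. On $[1,\mu_0]$ we have $w'\ge c$, so $h\asymp B\asymp\varepsilon$.

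Let $f_\Sigma$ be the $N(0,\Sigma)$ density. For a nonempty compact set $\mathcal S$ of positive definite matrices define:

- the *diameter* $\lambda(\mathcal S)$, the least $\lambda$ with $\Sigma\le\lambda\tilde\Sigma$ for all $\Sigma,\tilde\Sigma\in\mathcal S$;
- the *width* $\rho(\mathcal S)$, the least $\rho$ for which some $\Gamma$ satisfies $\Gamma\le\Sigma\le\rho\Gamma$ for all $\Sigma\in\mathcal S$;
- the *envelope* $G=\max_{\Sigma\in\mathcal S}f_\Sigma$, with mass $W(\mathcal S)=\int G$ and second moment matrix $M(\mathcal S)=\int xx'G$.

The matrix $\sqrt\rho\,\Gamma$ lies within $\frac12\log\rho$ of every member of $\mathcal S$. Projecting a pair of members onto a line gives

$$w(\lambda(\mathcal S))\le W(\mathcal S). \tag{2.2}$$

The mass $W$ is the integral of Shtarkov (1987), studied for normal means by Mourtada (2023). We use $M$ as a center of $\mathcal S$, much as the Steiner point serves as a center of a convex body.

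### 2.2 An Envelope Inequality

The positive exponent $\theta$ below is what the finite-sample argument needs. It provides room to spare whenever the diameter falls short of the bound (2.2).

**Lemma 2.1:** There is $\theta=\theta(\varepsilon_0)\in(0,1)$ with the following property. Let $\mathcal S$ be finite, with $W(\mathcal S)=w(\nu)$, $\nu\le\mu_0$, and $\lambda=\lambda(\mathcal S)$. Then there is a scalar $m^*\ge1$ such that $\Gamma=M(\mathcal S)/m^*$ satisfies

$$\Gamma\le\Sigma\le\lambda^\theta\nu^{1-\theta}\,\Gamma,\qquad\Sigma\in\mathcal S.$$

**Proof:** By (2.2), $\lambda\le\nu$. The case $\nu=1$ is trivial. Otherwise write $a=a(\nu)$ and $\gamma=\frac12\log(\nu/\lambda)$. We prove that for every $\Sigma\in\mathcal S$

$$\frac{m(\nu)}{\nu}\,\Sigma\ \le\ M\ \le\ \{m(\nu)-c\gamma\}\,\Sigma. \tag{2.3}$$

For small $\theta$ we have $m(\nu)-c\gamma\le m^*:=m(\nu)e^{-2\theta\gamma}$, and $m^*\ge\lambda^\theta\nu^{1-\theta}\ge1$. So (2.3) gives the lemma. Note that (2.3) is invariant under linear changes of coordinates.

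For a vector $u$, let $\bar G$ be the density of $t=u'x$ under the measure $G(x)\,dx$. It is positive, continuous and even. It has the same mass as $g_\nu$, and $\int t^2\bar G=u'Mu$.

*Step 1: the left inequality.* Choose coordinates in which the given member is $\nu I$. Then all members are at least $I$, so $G/f_I$ is convex and even. For a unit vector $u$, the ratio $\bar G(t)/\phi(t)$ is an average of $(G/f_I)(tu+y)$ over standard normal $y\perp u$. It is therefore convex and even, hence nondecreasing in $|t|$.

Also $\bar G\ge\phi_\nu$. Thus $\bar G-g_\nu$ is nonpositive for $|t|<t_0$ and nonnegative for $|t|>t_0$, for some $t_0\in[0,a]$. Equality of masses gives

$$u'Mu-m(\nu)=\int(t^2-t_0^2)(\bar G-g_\nu)\ge0.$$

*Step 2: subadditivity.* Scale $u$ so that $\min_{\mathcal S}u'\Sigma u=1$. The variances $\sigma^2=u'\Sigma u$ then lie in $[1,\lambda]$, and $\bar G\ge\phi$. It suffices to show that $u'Mu\le m(\nu)-c\gamma$.

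Use coordinates $x=(t,y)$, and suppose $t_1^2+t_2^2=t^2+s^2$. Take an orthogonal $2\times2$ matrix sending $(t_1,t_2)$ to $(t,s)$, and apply it coordinatewise to $(y_1,y_2)$ to get $(y,\tilde y)$. This map preserves Lebesgue measure. For every $\Sigma$,

$$f_\Sigma(t_1,y_1)f_\Sigma(t_2,y_2)=f_\Sigma(t,y)f_\Sigma(s,\tilde y).$$

Hence

$$\bar G(t_1)\bar G(t_2)\ge\iint\max_{\mathcal S}f_\Sigma(t,y)f_\Sigma(s,\tilde y)\,d\tilde y\,dy\ge\bar G(t)\min_{1\le\sigma^2\le\lambda}\phi_{\sigma^2}(s).$$

From here on let $x=t^2-a^2\ge0$ be a scalar, and put $\ell(x)=\log\{\bar G(t)/\phi_\nu(t)\}$. Taking $s=a$ and using (2.1), and then taking $s=0$, we get

$$\ell(x_1+x_2)\le\ell(x_1)+\ell(x_2), \tag{2.4}$$

$$\ell(x_1+x_2+a^2)+\gamma\le\ell(x_1)+\ell(x_2). \tag{2.5}$$

*Step 3: a single crossing.* Let $\Lambda(x)=\int_0^x\ell$. Integrating (2.4) along $x_1+x_2=x$ gives $x\ell(x)\le2\Lambda(x)$, so $\Lambda(x)/x^2$ is nonincreasing. Let $x_0$ be the supremum of $\{0\}\cup\{x:\Lambda(x)>0\}$. Then $\Lambda>0$ on $(0,x_0)$ and $\ell\le0$ on $(x_0,\infty)$.

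Put $\psi(x)=\phi_\nu(t)/t$ for $t=\sqrt{a^2+x}$. This function is strictly decreasing. Under $t\mapsto x$, the measure $(\bar G-g_\nu)\,dt$ on $|t|>a$ becomes $(e^\ell-1)\psi\,dx$. Now

$$\int_0^X(e^\ell-1)\psi\ge\int_0^X\ell\psi=\Lambda(X)\psi(X)+\int_0^X\Lambda|\psi'|.$$

If $x_0$ were infinite, $\bar G$ would have more mass than $g_\nu$ on $|t|>a$. This is impossible, because $\bar G\ge g_\nu$ on $|t|\le a$. So $x_0<\infty$.

Equality of masses, the bound $\bar G\ge g_\nu$ on $|t|\le a$, and the same integration by parts with weight $(x_0-x)\psi$ now give

$$\begin{aligned}m(\nu)-u'Mu&=\int(a^2+x_0-t^2)(\bar G-g_\nu)\,dt\\&\ge\int_0^{x_0}\Lambda\psi+\int_{x_0}^\infty(x-x_0)(1-e^\ell)\psi.\end{aligned} \tag{2.6}$$

Both integrands are nonnegative.

*Step 4: the gain $c\gamma$.* The numbers $a$ and $\gamma$ are bounded, and $\psi$ is bounded below on bounded intervals, uniformly in $\nu\le\mu_0$.

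If $x_0\le a^2+2$, then (2.5) with $x_1=x_2$ gives $\ell(x)\le-\gamma$ for $x>3a^2+4$. The last integral in (2.6) is then at least $c\gamma$.

If $x_0>a^2+2$, integrate (2.5) over the unit square to get

$$\gamma\le2\Lambda(1)+\int_0^1\{\Lambda(a^2+x)-\Lambda(a^2+x+1)\}\,dx\le\{2+(a^2+1)^2\}\Lambda(1).$$

Thus $\Lambda(x)\ge x^2\Lambda(1)\ge c\gamma x^2$ on $[0,1]$, and $\int_0^{x_0}\Lambda\psi\ge c\gamma$. $\square$

### 2.3 Few Matrices and Few Dimensions Suffice

The mass of an envelope in $\mathbf R^p$ involves sets of high complexity. We therefore impose a condition only on small projected subfamilies.

For $k\ge3$, call $\mathcal S$ *$(k,\mu)$-compatible* if

$$W(\{T\Sigma_1T',\dots,T\Sigma_kT'\})\le w(\mu)$$

for all $\Sigma_1,\dots,\Sigma_k\in\mathcal S$ and all matrices $T$ with at most $k$ rows and full row rank. By (2.2) this implies $\lambda(\mathcal S)\le\mu$. The next proof uses Maurey's empirical method (see Pisier, 1981).

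**Lemma 2.2:** If $\mathcal S$ is compact and $(k,\mu)$-compatible, with $1<\mu\le\mu_0$, then

$$\log\rho(\mathcal S)\le\theta\log\lambda(\mathcal S)+(1-\theta)\log\mu+C(\mu-1)k^{-1/4}.$$

**Proof:** Choose coordinates with $I\in\mathcal S$, so all eigenvalues of members lie in $[1/\mu,\mu]$. Put $\rho_0=\lambda(\mathcal S)^\theta\mu^{1-\theta}$, and take $0<\rho<\rho(\mathcal S)$.

The compact sets $\{\Gamma:\Sigma/\rho\le\Gamma\le\Sigma\}$ have empty intersection, so finitely many of them do, say for $\Sigma_1,\dots,\Sigma_N$. Thus the affine set of tuples $(\Sigma_l-\Gamma,\ \Gamma-\Sigma_l/\rho)_{l\le N}$ misses the open cone of positive definite tuples. Separation gives $U_l,V_l\ge0$, not all zero, with

$$\sum U_l=\sum V_l,\qquad\sum\operatorname{tr}U_l\Sigma_l\ge\rho\sum\operatorname{tr}V_l\Sigma_l.$$

Normalize the common trace to one and diagonalize each $U_l$ and $V_l$. We obtain random members $\Sigma^+,\Sigma^-$ of $\mathcal S$ and random unit vectors $u,v$ such that

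$$Euu'=Evv',\qquad Eu'\Sigma^+u\ge\rho\,Ev'\Sigma^-v. \tag{2.7}$$

Draw $j=\lfloor(k-1)/2\rfloor$ independent copies of $(\Sigma^+,u,\Sigma^-,v)$. Let the rows of $T$ be an orthonormal basis for the span of the $2j$ vectors. Let $\mathcal S_T$ consist of $I$ and the matrices $T\Sigma_i^\pm T'$, and let $G$ be its envelope. Put

$$D=\frac1j\sum_iT(u_iu_i'-v_iv_i')T',\qquad Q(x)=x'Dx.$$

Then $\operatorname{tr}D=0$, and the Frobenius norm satisfies $E\|D\|_F^2\le2/j$. Lemma 2.1, applied to $\mathcal S_T$, gives

$$\frac1j\sum_i\left(\frac{u_i'\Sigma_i^+u_i}{\rho_0}-v_i'\Sigma_i^-v_i\right)\le\operatorname{tr}\Gamma D\le\int|Q|\,(G-f_I). \tag{2.8}$$

Let $\delta=w(\mu)-1\le\mu-1$. Each $S\in\mathcal S_T$ has $N(0,S)$ within total variation $\delta$ of $N(0,I)$. We claim that $\|S-I\|_F\le C\delta$.

Theorem 1.1 of Devroye, Mehrabian and Reddad (2018) says that this total variation is at least $\frac1{100}\min(1,\|S-I\|_F)$. This proves the claim when $\delta<1/100$. For larger $\delta$, let $s_i$ be the eigenvalues of $S$ and use

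$$c\le1-\delta\le\int\sqrt{f_Sf_I}=\prod_i\left\{1-\Big(\frac{s_i-1}{s_i+1}\Big)^2\right\}^{1/4}.$$

This gives $\|S-I\|_F\le C$, which completes the claim. The product formula then also gives $\|\sqrt{f_S}-\sqrt{f_I}\|_2\le C\delta$.

Under $N(0,S)$, the form $Q$ has mean $\operatorname{tr}D(S-I)$, and its centered part is a weighted sum of independent centered $\chi_1^2$ variables. Hence $\int Q^8f_S\le C\|D\|_F^8$. By the Cauchy–Schwarz inequality,

$$\int Q^4|f_S-f_I|\le C\delta\|D\|_F^4.$$

Since $0\le G-f_I\le\sum_S|f_S-f_I|$ and $\int(G-f_I)\le\delta$, Hölder's inequality bounds the right side of (2.8) by

$$\delta^{3/4}(Ck\delta)^{1/4}\|D\|_F.$$

Take expectations in (2.8), and use (2.7) and $v'\Sigma^-v\ge1/\mu_0$. This gives $\rho/\rho_0-1\le C\delta k^{-1/4}$. Let $\rho\uparrow\rho(\mathcal S)$. $\square$

### 2.4 Families of Nearly Maximal Diameter

Let $p\ge2$, and take a pair in $\mathcal S$ which attains $\lambda=\lambda(\mathcal S)$. By simultaneous diagonalization there are *extremal coordinates* $x=(t,y)$, $t\in\mathbf R$, in which this pair is

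$$\Sigma^-=I,\qquad\Sigma^+=\operatorname{diag}(\lambda,\Sigma^+_{yy}).$$

In these coordinates every $\Sigma\in\mathcal S$ has $\sigma^2:=\Sigma_{11}\in[1,\lambda]$.

**Lemma 2.3:** There are $c_0,K>0$, depending only on $\varepsilon_0$, with the following property. Let $\mathcal S$ be compact and $(3,\kappa+\eta)$-compatible, with $\eta>0$, and suppose

$$\Delta:=|\kappa-\lambda|+\eta\le c_0h.$$

For $\Sigma\in\mathcal S$ put $z=\min(\sigma^2-1,\lambda-\sigma^2)$. Let $\xi=K\Delta^2/h$ if $z\le4\Delta$, and $\xi=z/2$ otherwise. Then $K\Delta^2/h\le1/2$, and in extremal coordinates

$$\operatorname{diag}(\sigma^2-\xi,\ \kappa^{-1/4}I)\le\Sigma\le\operatorname{diag}(\sigma^2+\xi,\ \kappa^{1/4}I). \tag{2.9}$$

**Proof:** Take $c_0\le1/4$, so that $1<\lambda\le1+2h\le\mu_0$. Let $a=a(\lambda)$.

Project onto the plane of $t$ and one unit linear combination of $y$, again called $y$. Let $f^-,f^+,f$ be the resulting densities, and let $S$ be the covariance of $f$. Put $J=\{|t|\le a\}$. Since $\int_Jf^-+\int_{J^c}f^+=w(\lambda)$, compatibility gives

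$$\int_J(f-f^-)_++\int_{J^c}(f-f^+)_+\le w(\kappa+\eta)-w(\lambda)\le\Delta. \tag{2.10}$$

On a fixed bounded set all three densities are bounded above and below, and their log ratios are quadratic polynomials. All norms on such polynomials are equivalent. So the $L^1$ distance between two of the densities, over a fixed box or along a fixed interval in $y$, controls the coefficients of the log ratio there.

The marginal laws of $t$ give $\int_J(f^--f)\le\sigma^2-1$ and $\int_{J^c}(f^+-f)\le\lambda-\sigma^2$. With (2.10),

$$\int_J|f-f^-|\le2\Delta+\sigma^2-1,\qquad\int_{J^c}|f-f^+|\le2\Delta+\lambda-\sigma^2.$$

Each of $J$ and $J^c$ contains a fixed box, and $f^\pm$ have diagonal covariances. Hence

$$|S_{12}|\le C(\Delta+z). \tag{2.11}$$

Next let $\omega=\sqrt{\Delta/h}\le1/2$, and consider the strip $a-\omega\le t\le a$. By (2.1) and the bound $|\phi'_{\sigma^2}-\phi'|\le Ch$, the integral of $f^--f$ over the strip is at most $Ch\omega^2=C\Delta$. By (2.10), the same bound holds for $|f-f^-|$. So for some $t\in[1/2,a]$,

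$$\int|f-f^-|(t,y)\,dy\le C\sqrt{\Delta h}.$$

With $\Omega=S^{-1}$, the coefficients of $y$ and $y^2$ in $\log(f/f^-)$ are $-\Omega_{12}t$ and $(1-\Omega_{22})/2$. Both are therefore $O(\sqrt{\Delta h})$. Inverting $\Omega$ gives

$$|S_{12}|+|S_{22}-1|\le C\sqrt{\Delta h}. \tag{2.12}$$

These bounds hold for every such plane. The column $b=\Sigma_{y1}$ and the block $\Sigma_{yy}$ thus satisfy

$$|b|\le C\min(\Delta+z,\sqrt{\Delta h}),\qquad\|\Sigma_{yy}-I\|\le C\sqrt{\Delta h}.$$

Let $\vartheta=(1-\kappa^{-1/4})/2$, so $\vartheta\asymp h$. For small $c_0$ we have $\|\Sigma_{yy}-I\|\le\vartheta$. The inequality

$$2|t\,b'y|\le|b|^2t^2/\vartheta+\vartheta|y|^2$$

then gives (2.9) with $|b|^2/\vartheta$ in place of $\xi$. If $z\le4\Delta$, this quantity is at most $K\Delta^2/h$ for a suitable $K$. If $z>4\Delta$, it is at most $Cz\sqrt{\Delta/h}$. Decreasing $c_0$ makes the latter at most $z/2$ and makes $K\Delta^2/h\le1/2$. $\square$

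**Corollary 2.1:** There are $k$ and $c_1\le c_0/2$, depending only on $\varepsilon_0$, with the following property. If $\mathcal S$ is compact and $(k,\kappa+\eta)$-compatible, with $0<\eta\le c_1h$ and $\lambda(\mathcal S)\le\kappa$, then

$$\rho(\mathcal S)\le\kappa+C\eta^2/h.$$

**Proof:** Whenever Lemma 2.3 applies, every member lies between

$$\operatorname{diag}(1-K\Delta^2/h,\ \kappa^{-1/4}I)\quad\text{and}\quad\operatorname{diag}(\lambda+K\Delta^2/h,\ \kappa^{1/4}I).$$

So for a constant $K'$,

$$\rho(\mathcal S)\le\max\left\{\sqrt\kappa,\ \lambda+K'\frac{(\kappa-\lambda)^2+\eta^2}h\right\}.$$

This proves the assertion when $\kappa-\lambda\le c_2h$, where $c_2=\min(c_0/2,1/K')$. When $\kappa-\lambda>c_2h$, Lemma 2.2 gives

$$\log\rho(\mathcal S)\le\log\kappa-\theta c_2h/\kappa+\eta+Chk^{-1/4}.$$

This is at most $\log\kappa$ once $c_1$ is small and $k$ is large. $\square$

## 3. THE MIN-MAX RADIUS

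### 3.1 One Dimension

With $a=a(\kappa)$ and $\Phi$ the standard normal distribution function, put

$$q=(1-\varepsilon)\{2\Phi(a)-1\},\qquad\tau=\frac{\sqrt{q(1-q)}}{(1-\varepsilon)\,a\phi(a)}.$$

For scalar data $t_1,\dots,t_n$, consider the scaled order statistic

$$\hat s=\frac{\sqrt\kappa}{a^2}\,(t^2)_{(\lceil nq\rceil)}. \tag{3.1}$$

The following facts are in the spirit of Huber (1965, 1968).

**Lemma 3.1:**

(i) For $\alpha<1/2$, $r_{n,1}(\alpha)\ge B$. For $\alpha<1/4$, $r_{n,1}(\alpha)\ge B+\sqrt{\log(1/(4\alpha))/n}$.

(ii) If $\log(2/\alpha)\le cn$, then $r_{n,1}(\alpha)\le B+C\sqrt{\log(2/\alpha)/n}$.

(iii) For fixed $\varepsilon$ and $0<\alpha<1/2$, $\sqrt n\{r_{n,1}(\alpha)-B\}\to\tau\,\Phi^{-1}(1-\alpha)$.

The upper bounds in (ii) and (iii) are attained by (3.1).

### 3.2 Reduction to One Dimension

**Theorem 3.1:** Let $\alpha,\alpha'\in(0,1/2)$, and let the integer $n_1<n$ satisfy $n_1\ge C\{p+\log(1/\alpha')\}/\varepsilon^2$. Then

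$$r_{n,1}(\alpha+\alpha')\ \le\ r_{n,p}(\alpha+\alpha')\ \le\ r_{n-n_1,1}(\alpha)+C\,\frac{p+\log(1/\alpha')}{n_1\varepsilon}.$$

**Proof:** For the left inequality, append independent standard normal coordinates to scalar data and report $\hat\Sigma_{11}$. For the right inequality we may assume $p\ge2$. We construct the estimate in two stages.

*First stage.* Take $k$ from Corollary 2.1. Let $\mathcal A$ be the class of sets

$$\{x:\ (Tx)'Q_l(Tx)>b_l,\quad l=1,\dots,k\},$$

where $T$ is $k\times p$, each $Q_l$ is $k\times k$, and the $b_l$ are real.

A class defined by $s$ polynomial inequalities of degree $D$, with $N$ real parameters, has VC dimension at most $2N\log_2(8eDs)$ (Goldberg and Jerrum, 1995). So $\mathcal A$ has VC dimension at most $Cp$. Let $F_{n_1}$ be the empirical distribution of the first $n_1$ observations. The standard VC deviation bound (Devroye and Lugosi, 2001, Chapters 2–4) gives, with probability at least $1-\alpha'$,

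$$\sup_{A\in\mathcal A}|F_{n_1}(A)-F(A)|\le\zeta:=C\sqrt{\frac{p+\log(1/\alpha')}{n_1}}.$$

On this event the true matrix belongs to

$$\hat{\mathcal S}=\Big\{\Sigma>0:\ F_{n_1}(A)\ge(1-\varepsilon)\int_Af_\Sigma-\zeta\ \text{ for all }A\in\mathcal A\Big\}.$$

If $\hat{\mathcal S}$ is empty, report $I$.

Take any $k$ members of $\hat{\mathcal S}$ and any $T$ as in Section 2.3, and discard repetitions among the projected matrices. The sets on which one projected density strictly exceeds the others are disjoint members of $\mathcal A$, and ties have Lebesgue measure zero. Summing over these sets bounds the projected envelope mass by $(1+k\zeta)/(1-\varepsilon)$.

Thus $\hat{\mathcal S}$ is $(k,\kappa+\eta)$-compatible with $\eta=C\zeta$, and the condition on $n_1$ ensures $\eta\le c_1h$. The set is closed in the positive definite cone and has diameter $\lambda\le\kappa+\eta$, so it is compact. The extremal choices below can be made measurably, by standard selection arguments.

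If $\lambda\le\kappa$, report $\sqrt\rho\,\Gamma$, where $\Gamma$ attains the width $\rho$ of $\hat{\mathcal S}$. By Corollary 2.1, the error is at most $B+C\eta^2/h$ whenever $\Sigma\in\hat{\mathcal S}$.

*Second stage.* If $\lambda>\kappa$, pass to extremal coordinates for $\hat{\mathcal S}$. Lemma 2.3 applies, with $\lambda-\kappa\le\Delta\le2\eta$.

Given the first sample, the first coordinates of the remaining observations are independent, with a common law in $\mathbf F_\varepsilon(\sigma^2)$. Fix $r>r_{n-n_1,1}(\alpha)\ge B$. Apply to them a univariate estimate $\hat s$ for which $|\log(\hat s/\sigma^2)|\le r$ with probability at least $1-\alpha$. Let $s$ be the point of $[\sqrt\kappa,\lambda/\sqrt\kappa]$ nearest to $\hat s$, and report

$$\hat\Sigma=\operatorname{diag}(s,I).$$

Suppose both stages succeed. Since $\sigma^2\in[1,\lambda]$ and $e^r\ge\sqrt\kappa$, we still have $|\log(s/\sigma^2)|\le r$. The lower blocks in (2.9) are within a factor $e^B$ of $I$, so only the first entries need checking.

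If $z\le4\Delta$, then $\sigma^2\pm\xi$ is within a factor $\exp(C\eta^2/h)$ of $\sigma^2$. If $z>4\Delta$, then

$$\sigma^2-\xi\ge1+2\Delta\ge\lambda/\kappa\ge se^{-B},\qquad\sigma^2+\xi\le\lambda-2\Delta\le\kappa\le se^{B}.$$

In every case $d(\hat\Sigma,\Sigma)\le r+C\eta^2/h$, with probability at least $1-\alpha-\alpha'$. Since $h\asymp\varepsilon$, the theorem follows. $\square$

### 3.3 The Term $p/(n\varepsilon)$ Is Necessary

**Theorem 3.2:** Let $p\ge2$ and $\alpha\le1/8$. Then $x=r_{n,p}(\alpha)-B$ satisfies

$$(e^{2x}-1)(e^{2x}-1/\kappa)\ge\frac{p-1}{68\kappa n}. \tag{3.2}$$

**Proof:** For $\beta\in\mathbf R^{p-1}$, let $A_\beta(t,y)=(t,y+\beta t)$. Let $F_\beta$ be the law of $A_\beta(t,y)$, where $t$ has density $(1-\varepsilon)g_\kappa$ and $y\sim N(0,I)$ independently. Then $F_\beta$ belongs to both

$$\mathbf F_\varepsilon(A_\beta A_\beta')\quad\text{and}\quad\mathbf F_\varepsilon(A_\beta\operatorname{diag}(\kappa,I)A_\beta').$$

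It suffices to prove (3.2) for every $x$ such that some estimate has radius $B+x$. Under $F_\beta$, with probability at least $3/4$, that estimate is within $B+x$ of both matrices. On this event $\Gamma=e^{-B}A_\beta^{-1}\hat\Sigma(A_\beta^{-1})'$ satisfies

$$e^{-x}\operatorname{diag}(1,I/\kappa)\le\Gamma\le e^xI.$$

Positivity of $e^xI-\Gamma$ gives $|\Gamma_{y1}|^2\le(e^x-e^{-x})(e^x-e^{-x}/\kappa)$. Also $\Gamma_{11}\ge e^{-x}$. The statistic $\hat\beta=\hat\Sigma_{y1}/\hat\Sigma_{11}$ equals $\beta+\Gamma_{y1}/\Gamma_{11}$. So $|\hat\beta-\beta|^2$ is at most the left side of (3.2), with probability at least $3/4$.

Now give $\beta$ the prior $N(0,I/n)$. The posterior is normal with covariance $I/(n+\sum t_i^2)$. Since $Et^2\le2\kappa$, we have $n+\sum t_i^2\le17\kappa n$ with probability at least $7/8$. A ball of given radius has greatest posterior probability when it is centered at the posterior mean. Therefore

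$$P\left\{|\hat\beta-\beta|^2\le\frac{p-1}{68\kappa n}\right\}\le\frac18+P\left\{\chi^2_{p-1}\le\frac{p-1}4\right\}\le\frac58.$$

This proves (3.2). $\square$

### 3.4 The Main Result

**Theorem 3.3:** For each $\varepsilon_0<1/2$ there are $c,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $0<\alpha\le1/8$ and $p+\log(1/\alpha)\le cn\varepsilon^2$, then

$$c\left\{\frac p{n\varepsilon}+\sqrt{\frac{\log(1/\alpha)}n}\right\}\le r_{n,p}(\alpha)-B(\varepsilon)\le C\left\{\frac p{n\varepsilon}+\sqrt{\frac{\log(1/\alpha)}n}\right\}.$$

**Proof:** For the upper bound, use Theorem 3.1 with $n_1=\lceil n/2\rceil$ and both error probabilities equal to $\alpha/2$, followed by Lemma 3.1(ii). The hypothesis gives $\log(1/\alpha)/(n\varepsilon)\le\sqrt{\log(1/\alpha)/n}$.

For the lower bound, the square root term comes from $r_{n,p}\ge r_{n,1}$ and Lemma 3.1(i). When $p=1$ it dominates the other term. When $p\ge2$, the upper bound shows that $x=r_{n,p}(\alpha)-B\le C\varepsilon$. The left side of (3.2) is then at most $C\varepsilon x$, so $x\ge cp/(n\varepsilon)$. $\square$

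## 4. FINITE SAMPLE SIZE RELEVANCE

We can now say when the bias $B$ describes the best attainable error.

**Corollary 4.1:** Fix $0<\alpha\le1/8$, and let $p$ and $\varepsilon\le\varepsilon_0$ vary with $n$. Then

$$r_{n,p}(\alpha)/B(\varepsilon)\to1\quad\text{if and only if}\quad p/(n\varepsilon^2)\to0.$$

**Proof:** Sufficiency follows from Theorem 3.3 and $B\asymp\varepsilon$. Conversely, suppose $x=r_{n,p}(\alpha)-B=o(\varepsilon)$. Lemma 3.1(i) gives $1/n=o(\varepsilon^2)$, and (3.2) gives $(p-1)/n=o(\varepsilon^2)$. $\square$

In particular, if $\varepsilon\to0$ and $p=o(n\varepsilon^2)$, the min-max error is $\{\sqrt{\pi e/2}+o(1)\}\varepsilon$.

**Corollary 4.2:** Fix $\varepsilon$ and $\alpha$ in $(0,1/2)$. If $p=o(\sqrt n)$, then

$$r_{n,p}(\alpha)=B(\varepsilon)+\frac{\tau\,\Phi^{-1}(1-\alpha)+o(1)}{\sqrt n}.$$

For $\alpha\le1/8$, this expansion fails if $p/\sqrt n\to\infty$.

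**Proof:** In Theorem 3.1 take error probabilities $\alpha-1/n$ and $1/n$, and

$$n_1=\lceil n^{3/4}(p+\log n)^{1/2}\rceil.$$

Then $n_1=o(n)$ and $(p+\log n)/n_1=o(n^{-1/2})$. Apply Lemma 3.1(iii), using monotonicity of the radius in $\alpha$. The last assertion follows from (3.2). $\square$

**Table 1: Rounded Values of the Constants**

| $\varepsilon$ | .05 | .10 | .20 | .30 | .40 |
|---|---|---|---|---|---|
| $\kappa$ | 1.24 | 1.59 | 2.88 | 6.70 | 28.9 |
| $B$ | .11 | .23 | .53 | .95 | 1.68 |
| $q$ | .67 | .66 | .64 | .61 | .56 |
| $\tau$ | 2.05 | 2.20 | 2.66 | 3.58 | 6.34 |

*REMARK 4.1:* The constant $B$ already appears in the theory of Martin and Zamar (1986). For positive normal $F_0$, their maximal and minimal scales have ratio $s^+(a)/s^-(a)=x_2/x_1$, where $F_0(x_2)-F_0(x_1)=\varepsilon/(1-\varepsilon)$. By (1.1), the least such ratio is $\sqrt\kappa$. So $B$ is the optimal value of their loss $\log s^+-\log s^-$.

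*REMARK 4.2:* The leading constant for the loss of Chen, Gao and Ren (2018) also follows. Suppose $0<\Sigma\le LI$ with $L$ known, and $d(\hat\Sigma,\Sigma)\le r$. Then

$$0\le\Sigma-e^{-r}\hat\Sigma\le(1-e^{-2r})LI.$$

So $e^{-r}\hat\Sigma+\frac12(1-e^{-2r})LI$ has operator norm error at most $\frac12(1-e^{-2r})L$. On the other hand, the neighborhoods of $LI$ and $L\operatorname{diag}(1/\kappa,I)$ intersect. Thus for fixed $\alpha\le1/8$ and $p=o(n\varepsilon^2)$, the min-max operator norm radius is $\{1+o(1)\}L(1-1/\kappa)/2$.

*REMARK 4.3:* The estimate uses $\varepsilon$, and no fast algorithm for it is claimed. The constant multiplying $p/(n\varepsilon)$ is not determined. An unknown center is not covered, because the rotation in Step 2 of Lemma 2.1 does not preserve nonzero means.

## 5. PROOFS OF RESULTS

### Proof of Lemma 3.1

(i) The law $F$ with density $(1-\varepsilon)g_\kappa$ lies in both $\mathbf F_\varepsilon(1)$ and $\mathbf F_\varepsilon(\kappa)$. If $\alpha<1/2$, an estimate of radius $r$ is within $r$ of both values with positive probability. So $2r\ge\log\kappa$.

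Write this density as $e^{-V(t^2)}$. The function $V$ is concave, and integration by parts gives $E\,2t^2V'(t^2)=1$. The law $F_x$ of $e^xt$ lies in $\mathbf F_\varepsilon(\kappa e^{2x})$. For $x>0$ the Kullback–Leibler divergence satisfies

$$KL(F\,\|\,F_x)=E\{V(e^{-2x}t^2)-V(t^2)\}+x\le\tfrac12(e^{-2x}-1)+x\le x^2.$$

An estimate of radius less than $B+x$ yields a test between $F$ and $F_x$ with both errors at most $\alpha$. By the inequality of Bretagnolle and Huber (1979), the sum of the errors is at least $\frac12e^{-nx^2}$. This proves (i).

(ii) Let $a=a(\kappa)$, let $Z$ be standard normal, and note that $1-q=(1-\varepsilon)P(\kappa Z^2>a^2)$. For $F\in\mathbf F_\varepsilon(\sigma^2)$ and $0\le x\le1$,

$$\pi_+:=F\{t^2\le a^2\sigma^2e^x\}\ge(1-\varepsilon)P(Z^2\le a^2e^x)\ge q+cx,$$

$$\pi_-:=F\{t^2<a^2\sigma^2e^{-x}/\kappa\}\le1-(1-\varepsilon)P(\kappa Z^2\ge a^2e^{-x})\le q-cx.$$

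The estimate (3.1) has error above $B+x$ only if the empirical version of $\pi_+$ is below $q$, or that of $\pi_-$ is at least $q$. Hoeffding's inequality proves (ii).

(iii) The normal probability bounds on $\pi_\pm$ above equal $q\pm(1-\varepsilon)a\phi(a)x+O(x^2)$. Moreover

$$\pi_+-\pi_-\ge(1-\varepsilon)P(a^2/\kappa\le Z^2\le a^2)=\varepsilon.$$

So for each $F$, one of the two failure events has probability at most $e^{-n\varepsilon^2/2}$. Take $x=u\tau/\sqrt n$ with $u>0$. By the central limit theorem and monotonicity of binomial tails, the other has probability at most $\Phi(-u)+o(1)$, uniformly in $F$. This proves the upper bound.

For the lower bound put $\kappa'=\kappa e^{2x}$, and use the least favorable pair of Huber (1965):

$$h_0=(1-\varepsilon)\max(\phi,b_0\phi_{\kappa'}),\qquad h_1=(1-\varepsilon)\max(b_1\phi,\phi_{\kappa'}).$$

Here $b_0,b_1\in(0,1)$ make the masses one. These laws lie in $\mathbf F_\varepsilon(1)$ and $\mathbf F_\varepsilon(\kappa')$ respectively. The excess mass at $b_i=1$ is

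$$\delta=(1-\varepsilon)\{w(\kappa')-w(\kappa)\}\sim2(1-\varepsilon)a\phi(a)x.$$

Differentiating the masses in $b_i$ gives $1-b_1\sim\delta/q$ and $1-b_0\sim\delta/(1-q)$.

The ratio $h_1/h_0$ always lies in $[b_1,1/b_0]$. Outside a set of probability $o(1)$, it equals $b_1$ on $|t|\le a$ and $1/b_0$ elsewhere. The sample log likelihood ratio therefore converges in law to $N(-2u^2,4u^2)$ under $h_0$ and to $N(2u^2,4u^2)$ under $h_1$. The least sum of testing errors tends to $2\Phi(-u)$. If $\Phi(-u)>\alpha$, then for large $n$ no estimate has radius below $B+x$. $\square$
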